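# How to compute the CMB Fisher matrix in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of the optimal quadratic estimator of the cosmic microwave background (CMB) power spectrum is dominated by its Fisher matrix. We give a randomized method for computing this matrix for all multipoles up to $L$, and prove that it has these properties:

(1) At fixed accuracy it takes $L^2(\log L)^{O(1)}$ operations. This is nearly linear both in the number of matrix entries and in the number $n\sim L^2$ of pixels. Earlier exact methods need about $n^2$ operations, and the covariance of simulated spectra needs at least $n^{3/2}$.

(2) It allows any mask, any pattern of uncorrelated noise, and any fiducial spectrum of bounded logarithmic slope.

(3) It is accurate for all linear combinations of multipoles at once. The error is a small fraction of the information in the map plus that in a prior allowing 100% uncertainty in each multipole.

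(4) It has a simple interpretation. The Fisher matrix is a sum over pairs of sky patches, and the important partners of a patch are found by following the waves that it emits.

## I. INTRODUCTION

For a Gaussian sky, cosmology enters a CMB temperature map $\mathbf x$ only through the power spectrum $C_\ell$. The covariance of the $n$ pixels is

$$\mathbf C=\mathbf N+\sum_\ell C_\ell\mathbf P^\ell,\qquad \mathbf P^\ell_{ik}=\frac{2\ell+1}{4\pi}P_\ell(\mathbf r_i\cdot\mathbf r_k),\tag{1}$$

where $\mathbf N$ is the noise covariance and $\mathbf r_i$ is the direction of pixel $i$. Tegmark [1] (see also [2]) introduced the quantities

$$y_\ell=\tfrac12\mathbf x^t\mathbf C^{-1}\mathbf P^\ell\mathbf C^{-1}\mathbf x,\qquad \mathbf F_{\ell\ell'}=\tfrac12\operatorname{tr}\big[\mathbf C^{-1}\mathbf P^\ell\mathbf C^{-1}\mathbf P^{\ell'}\big],\tag{2}$$

and showed that they give power estimates attaining the Cramér–Rao bound at the fiducial model. The Fisher matrix $\mathbf F$ is needed for three purposes:

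1. It is the covariance of $\mathbf y$, and so supplies the error bars.
2. Its rows are the window functions.
3. Its square root decorrelates the estimates.

Computing $\mathbf F$ has remained the obstacle to using this method at high resolution. With $n\sim L^2$, dense algorithms cost $n^3$ [3], as do their recent refinements [4]. Elsner and Wandelt [5] reach $n^2\log n$ by applying an iterative solver to each spherical harmonic. Other approaches use approximations or stochastic traces [6–8]. The latter need a solve for each band, and hence at least $n^{3/2}$ operations for all multipoles, even with an ideal solver. Large maps are therefore usually analyzed with the suboptimal pseudo-$C_\ell$ method [9], whose standard implementation costs $n^{3/2}$.

We show that the whole matrix $\mathbf F$ can be obtained, to any fixed accuracy, for the cost of writing it down times logarithmic factors. To our knowledge, no method with a guarantee for arbitrary masks was known to beat $n^{3/2}$. The difficulty is that the kernels $\mathbf P^\ell$ oscillate across the entire sphere, so a fast way of applying $\mathbf C^{-1}$ does not by itself solve the problem.

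Section II states the result. Section III builds the tool we need, a decomposition of $\mathbf C^{-1}$ by angular scale. It draws on the screening approach to kernel matrices [10], the Combes–Thomas argument [11], and fast kernel solvers [12]. Section IV contains the main new step, a way of sampling pairs of patches. It follows the principle of leverage-score sampling [13], but must avoid examining most of the pairs. Section V describes how to use the output, and Section VI gives our conclusions.

## II. HOW TO JUDGE AN APPROXIMATE FISHER MATRIX

### A. The survey

Fix an integer $L\ge2$ and a number $p\ge1$. We assume the following.

1. The pixels are arbitrary points of the unit sphere with mutual angular distances at least $1/L$. Thus $n=O(L^2)$.
2. $\mathbf N$ is diagonal, with $1\le\mathbf N_{ii}\le L^p$. The lower bound is a choice of units.
3. The spectrum $C_\ell\ge0$, which includes the beam, vanishes for $\ell>L$. The numbers $\tau_\ell\equiv C_\ell+L^{-2}$ satisfy

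$$|\ln\tau_{\ell+1}-\ln\tau_\ell|\le\frac p{\ell+1}\qquad(\ell\ge0).\tag{3}$$

For pixels of area about $L^{-2}$, $\tau_\ell$ is the signal power plus the noise power of the deepest part of the map. Power laws, acoustic peaks and Gaussian beams obey (3) with $p$ logarithmic in $L$ and in the peak signal-to-noise ratio, provided the signal has fallen well below the noise by $\ell=L$.

### B. The result

A mask can make $\mathbf F$ nearly singular, so small errors in individual entries do not guarantee correct error bars. We therefore ask for accuracy in the ordering $\preceq$ of positive semidefinite matrices. Let $0\le\ell,\ell'\le L$ and put

$$\mathbf F_0\equiv\operatorname{diag}(\tau_\ell^{-2}).$$

This is the information in a prior that gives each $C_\ell$ an independent uncertainty $\tau_\ell$. A uniform full-sky map carries about $\ell$ times more information at multipole $\ell$.

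**Theorem.** *For every such survey and every $0<\eta<1$, there is a randomized algorithm using $L^2(p\ln L/\eta)^{O(1)}$ operations that returns a positive semidefinite matrix $\widehat{\mathbf F}$ satisfying*

$$-\eta(\mathbf F+\mathbf F_0)\preceq\widehat{\mathbf F}-\mathbf F\preceq\eta(\mathbf F+\mathbf F_0)\tag{4}$$

*with probability at least $1-L^{-10}$. The algorithm and the implied constants are the same for all surveys.*

We count real arithmetic operations, elementary function evaluations and random draws at unit cost.

### C. Conventions and standard tools

Put $b\equiv c_0\,p\ln L/\eta$, where $c_0$ is a large absolute constant. The symbol $\tilde O$ hides a factor $b^{O(1)}$. A quantity is *negligible* if it is $e^{-\Omega(b^3)}$, and "w.h.p." means "except with negligible probability."

All dimensions and deterministic matrix norms below are $e^{O(b)}$. Errors will be amplified by at most $e^{O(b^2)}$ and compared with quantities of size at least $e^{-O(b)}$, so we usually omit negligible terms. A matrix indexed by points of the sphere has *range* $R$ if its entries between points more than $R$ apart are negligible.

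**(F) Fast transforms.** For fixed $m$, the map from the coefficients of $\sum_{\ell\le K}a_\ell P_\ell^m(\cos\theta)$ to its Fourier coefficients in $\theta$ costs $O(K\log^2K)$, as does its transpose [14]. Combine this with the nonuniform FFT [15]. For $K=O(L)$, any polar axis and any $q$ points, the spherical harmonic transform restricted to $\ell\le K$ and $|m|\le W$ then costs $\tilde O(K(W+1)+q)$, with negligible error. So does its transpose. Conversion between Legendre and cosine series costs $\tilde O(K)$ in either direction [16].

We also use three inequalities from [17] and one from [18].

**(M1)** Let independent positive semidefinite $d\times d$ matrices have norms at most $R$, and let the sum of their means have norm at most $s$. For $t\ge6s$, their sum has norm above $t$ with probability at most $d\,2^{-t/R}$.

**(M2)** A centered Gaussian $d_1\times d_2$ matrix $\mathbf Z$ has norm above $t$ with probability at most $(d_1+d_2)e^{-t^2/2s}$, where $s=\max(\|\mathbb E\mathbf Z\mathbf Z^t\|,\|\mathbb E\mathbf Z^t\mathbf Z\|)$.

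**(M3)** The average of $K$ independent centered symmetric $d\times d$ matrices of norm at most $R$ has norm above $t$ with probability at most $2d\,e^{-Kt^2/8R^2}$.

**(M4)** A nonnegative quadratic form in centered Gaussian variables is w.h.p. at most $O(b^3)$ times its mean. The average of $\lceil b^3\rceil$ independent copies is w.h.p. within a factor 2 of the mean.

## III. THE INVERSE COVARIANCE, ONE SCALE AT A TIME

### A. A ladder of spectra

The appendix of [1] removes unwanted multipoles by assigning them a large power. We do this to all multipoles, and then restore them band by band, from small scales to large.

Write $\lambda=\ell+\frac12$. Put $\epsilon=\eta/c_1$ and $\delta=\epsilon/(c_1p)$, where $c_1$ is a large absolute constant fixed before $c_0$. Let $\nu_j=2Le^{-j\delta}$ for $0\le j\le j_*$, where $j_*=O(b)$ is the first index with $\nu_j\le1/4$. Let $\mu$ be the least even integer exceeding $b^3/\delta$. Define low-pass and band-pass filters by

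$$\chi_j(\lambda)=\frac1{1+(\lambda/\nu_j)^{2\mu}},\qquad\psi_j=\chi_j-\chi_{j+1}.$$

Put $A_j=C_{\lfloor\nu_j\rfloor}+\epsilon L^{-2}$ and $M=\max_jA_j$. By (3), $M=e^{O(b)}$. The ladder consists of

$$s_j=M\chi_j+\sum_{k<j}A_k\psi_k,\qquad\mathbf C_j=\mathbf N+\sum_\ell s_j(\lambda)\mathbf P^\ell,\qquad\mathbf Q_j=\mathbf C_j^{-1}.\tag{5}$$

For $j\ge1$, the difference $d_j\equiv s_{j-1}-s_j=(M-A_{j-1})\psi_{j-1}$ is nonnegative. Hence $\mathbf Q_0\preceq\mathbf Q_1\preceq\dots\preceq\mathbf I$. We denote the last spectrum by $C'_\ell\equiv s_{j_*}(\lambda)$.

**Lemma 1.** *We have $C'_\ell\ge\epsilon\tau_\ell/2$ for $\ell\le L$, and $\pm(\mathbf C_{j_*}-\mathbf C)\preceq O(\epsilon)\mathbf C$.*

*Proof.* The term $M\chi_{j_*}$ is negligible for $\lambda\ge\frac12$. The weights $\psi_j(\lambda)$ sum to at most 1, and to 1 up to a negligible error if $\ell\le L$. They are negligible unless $|\ln(\nu_j/\lambda)|\le2\delta$.

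For such $j$, the integer $\lfloor\nu_j\rfloor$ differs from $\ell$ by at most $6\delta\lambda$. Equation (3) then gives

$$A_j=C_\ell+\epsilon L^{-2}+O(p\delta)\tau_\ell.$$

This proves the first claim, and also $|C'_\ell-C_\ell|=O(\epsilon)\tau_\ell$. The multipoles above $4L$ contribute negligibly to $\mathbf C_{j_*}$.

It remains to check that $L^{-2}\sum_{\ell\le4L}\mathbf P^\ell\preceq O(1)\mathbf I$. The local elliptic estimate on a cap of radius $1/2L$ gives

$$|f(\mathbf r_i)|^2\le O(L^2)\int_{\rm cap}\big(|f|^2+L^{-4}|\nabla^2f|^2\big).$$

These caps are disjoint. For $f$ of degree at most $4L$, summing over $i$ gives $\sum_i|f(\mathbf r_i)|^2\le O(L^2)\|f\|^2$, which is the required bound. ∎

Define the dimensionless matrices

$$\mathbf G_{\ell\ell'}=C'_\ell C'_{\ell'}\operatorname{tr}\big[\mathbf Q_{j_*}\mathbf P^\ell\mathbf Q_{j_*}\mathbf P^{\ell'}\big],\qquad\mathbf H=\mathbf G+\mathbf I.$$

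For symmetric $\mathbf S$, the trace $\operatorname{tr}[\mathbf Q\mathbf S\mathbf Q'\mathbf S]$ is monotone in each of $\mathbf Q,\mathbf Q'\succeq0$. By Lemma 1, replacing $\mathbf C$ by $\mathbf C_{j_*}$ therefore changes $\mathbf F$ by a factor $1\pm O(\epsilon)$ in the ordering $\preceq$. Also $(C'_\ell)^{-2}\le4\epsilon^{-2}\tau_\ell^{-2}$. To prove the theorem it thus suffices to find $\widehat{\mathbf G}\succeq0$ with

$$\pm(\widehat{\mathbf G}-\mathbf G)\preceq\epsilon^3\mathbf H,\tag{6}$$

and to return $\widehat{\mathbf F}_{\ell\ell'}=\widehat{\mathbf G}_{\ell\ell'}/(2C'_\ell C'_{\ell'})$.

### B. Each inverse is both local...

Put $\sigma_j=\nu_j/16\mu$ and $\rho_j=b^4/\sigma_j=\tilde O(1/\nu_j)$.

**Lemma 2.** *Let $g$ be any of $s_j$, $s_j^{1/2}$, $d_j$, $d_j^{1/2}$. Its kernel $k_g(\theta)=\sum_\ell\frac\lambda{2\pi}g(\lambda)P_\ell(\cos\theta)$ obeys*

$$|k_g(\theta)|\le e^{O(b)}e^{-\sigma_j\theta}.$$

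*Moreover, $|(\ln s_j)'|\le2/\sigma_j$ on the real axis.*

*Proof.* Write $x_k=(\lambda/\nu_k)^{2\mu}$, so that $\psi_k=(e^{2\mu\delta}-1)x_k\chi_k\chi_{k+1}$. Consider the strip $|\operatorname{Im}\lambda|\le\sigma_j$ and indices $k\le j$.

If $|\lambda|\le\nu_j/2$, all the $x_k$ are negligible, and so is $s_j/M-1$. Otherwise the $x_k$ have a common argument of size at most $\pi/8$. The arguments of $\chi_k$ and $\psi_k$ are then also at most $\pi/8$ in size, and $|\chi_k|\le\min(1,1/|x_k|)$.

Thus $s_j$ and $1+x_k$ have positive real part throughout the strip. Carathéodory's inequality gives the bound on $(\ln s_j)'$. Each $g$ is even, analytic in the strip, and bounded there by $e^{O(b)}\min(1,|2L/\lambda|^\mu)$. Poisson summation and a shift of contour give

$$\Big|\sum_\ell\lambda g(\lambda)\sin\lambda t\Big|\le e^{O(b)}e^{-\sigma_jt}\qquad(0\le t\le\pi).$$

Now use Mehler's formula [19],

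$$P_\ell(\cos\theta)=\frac{\sqrt2}\pi\int_\theta^\pi\frac{\sin\lambda t\;dt}{\sqrt{\cos\theta-\cos t}}.$$

Its case $\ell=0$ shows that the weight multiplying $\sin\lambda t$ has total mass at most $1/\sin(\theta/2)$. This proves the kernel bound for $\theta\ge1/L$. For smaller $\theta$ it follows from $|P_\ell|\le1$. ∎

**Lemma 3.** *For an absolute constant $c>0$,*

$$|(\mathbf Q_j)_{ik}|\le2\exp\big(-c\,\sigma_j|\mathbf r_i-\mathbf r_k|/b\big).$$

*In particular, $\mathbf Q_j$ has range $\rho_j$.*

*Proof.* Write $\sigma=\sigma_j$. Since $\|\mathbf Q_j\|\le1$, we may assume $\sigma\ge2$. Fix a unit vector $\mathbf e$ and let $\mathbf R=\operatorname{diag}(\mathbf e\cdot\mathbf r_i)$.

For $\mathbf w\in\mathbb C^n$, let $w_\ell$ be the degree-$\ell$ component of the measure $\sum_i\mathbf w_i\delta_{\mathbf r_i}$. Then $\mathbf w^\dagger\mathbf P^\ell\mathbf w=\|w_\ell\|^2$. Multiplication by $\mathbf e\cdot\mathbf r$ has norm at most 1 and changes the degree by $\pm1$. Since $\mathbf N$ commutes with $\mathbf R$, the slope bound in Lemma 2 gives

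$$|\mathbf w^\dagger[\mathbf C_j,\mathbf R]\mathbf w|\le2\sum_\ell|s_j(\lambda+1)-s_j(\lambda)|\,\|w_\ell\|\,\|w_{\ell+1}\|\le\frac6\sigma\,\mathbf w^\dagger\mathbf C_j\mathbf w.$$

Consider the entire function

$$\mathbf Z(t)=\mathbf C_j^{-1/2}e^{it\mathbf R}\,\mathbf C_j\,e^{-it\mathbf R}\mathbf C_j^{-1/2}.$$

By the last inequality and Gronwall's lemma, $\|\mathbf Z(t)\|\le e^{6|t|/\sigma}$ for real $t$. By the kernel bound in Lemma 2, $\|\mathbf Z(t)\|\le e^{O(b)}$ for $|\operatorname{Im}t|\le\sigma$.

The three-lines theorem, applied to $e^{-t^2/\sigma^2}\mathbf Z(t)$, now gives $\|\mathbf Z(t)\|=O(1)$ for $|t|\le\sigma/b$. Since $\mathbf Z(0)=\mathbf I$, Cauchy's estimate gives $\|\mathbf Z(t)-\mathbf I\|\le\frac12$ for $|t|\le y\equiv c\sigma/b$.

Inverting $\mathbf Z(-iy)$ and using $\mathbf C_j\succeq\mathbf I$, we find $\|e^{y\mathbf R}\mathbf Q_je^{-y\mathbf R}\|\le2$. Take $\mathbf e$ along $\mathbf r_i-\mathbf r_k$. ∎

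### C. ...and cheap to apply

**Lemma 4.** *Each $\mathbf Q_j$ can be applied to a vector in $\tilde O(L^2)$ operations, with negligible error in operator norm.*

*Proof.* Take two perpendicular polar axes. Assign each pixel to one for which its colatitude lies in $[\pi/4,3\pi/4]$. At rung $j$, cut both coordinate rectangles into the largest dyadic squares of side at most $1/[4(1+\nu_j)]$. In each square place a tensor grid with $\lceil b^3\rceil$ Chebyshev nodes per side. There are $\tilde O(1)$ nodes within $O(\rho_j)$ of any point.

Let $\mathbf U_j$ interpolate from the nodes of each square to its pixels. The squares are nested, so $\mathbf U_{j+1}=\mathbf U_j\mathbf E_j$, where $\mathbf E_j$ interpolates from coarse nodes to fine ones.

A function of degree at most $4\nu_j$ is a trigonometric polynomial of that degree in each coordinate. By Bernstein's inequality for derivatives, its interpolation error is negligible relative to its maximum.

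Within this proof, set $\mathbf C_{-1}=\mathbf N$. The spectrum of $\mathbf C_j-\mathbf C_{j-1}$ is negligible above $4\nu_j$, so

$$\mathbf C_j-\mathbf C_{j-1}=\mathbf U_j\mathbf K_j\mathbf U_j^t+\text{negligible}.$$

Here $\mathbf K_j$ holds the kernel values at pairs of nodes within $\rho_j$ of each other, which are computed by (F). Let $\tilde{\mathbf Q}_j$ be the exact inverse of $\mathbf N+\sum_{k\le j}\mathbf U_k\mathbf K_k\mathbf U_k^t$. It differs negligibly from $\mathbf Q_j$. Put

$$\boldsymbol\Phi_j=\tilde{\mathbf Q}_{j-1}\mathbf U_j,\qquad\mathbf B_j=\mathbf I+\mathbf K_j\mathbf U_j^t\boldsymbol\Phi_j.$$

The resolvent identity gives

$$\mathbf B_j^{-1}=\mathbf I-\mathbf K_j\mathbf U_j^t\tilde{\mathbf Q}_j\mathbf U_j,\qquad\boldsymbol\Phi_{j+1}=\boldsymbol\Phi_j\mathbf B_j^{-1}\mathbf E_j,\qquad\tilde{\mathbf Q}_j=\tilde{\mathbf Q}_{j-1}-\boldsymbol\Phi_j\mathbf B_j^{-1}\mathbf K_j\boldsymbol\Phi_j^t.\tag{7}$$

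By Lemma 3 and the first identity, $\boldsymbol\Phi_j$, $\mathbf B_j$ and $\mathbf B_j^{-1}$ have range $O(\rho_j)$ and norm $e^{O(b)}$. We store only the entries within that range, which number $\tilde O(1)$ per row.

Start from $\boldsymbol\Phi_0=\mathbf N^{-1}\mathbf U_0$. Given $\boldsymbol\Phi_j$, form $\mathbf B_j$. Find column $k$ of its inverse by minimizing $|\mathbf B_j\mathbf w-\mathbf e_k|$ over vectors supported within the stated range of node $k$. This is a least-squares problem of size $\tilde O(1)$.

The truncated true column has negligible residual, so the minimizer does too. Since $\|\mathbf B_j^{-1}\|\le e^{O(b)}$, the minimizer is negligibly far from the true column. Then form $\boldsymbol\Phi_{j+1}$ from (7) and truncate it.

The same residual argument shows that an error already present in $\boldsymbol\Phi_j$ grows by at most $e^{O(b)}$ in one step. The total growth over $O(b)$ steps is $e^{O(b^2)}$, so all errors stay negligible. Each step costs $\tilde O(L^2)$. The last identity in (7) expresses $\tilde{\mathbf Q}_j$ as $\mathbf N^{-1}$ minus $O(b)$ sparse products. ∎

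## IV. THE FAST METHOD

### A. A first attempt: simulated skies

With Lemma 4, one could estimate $\mathbf F$ by the sample covariance of $\mathbf y$ over $K$ simulated maps, as suggested in [1]. This estimate has rank at most $K$. If $\mathbf F\succeq\mathbf F_0$ on a subspace of dimension $k$, then (4) with $\eta<1/2$ forces $K\ge k$. On the full sky $k\sim L$, so the cost is at least $L^3$. To do better, we must extract many more vectors from each simulation.

### B. A second attempt: pairs of patches

From now on set $\mathbf Q_{-1}=0$. Telescoping gives $\mathbf G=\sum_j\mathbf G_j$, where

$$(\mathbf G_j)_{\ell\ell'}=C'_\ell C'_{\ell'}\operatorname{tr}\big[(\mathbf Q_j-\mathbf Q_{j-1})\mathbf P^\ell(\mathbf Q_j+\mathbf Q_{j-1})\mathbf P^{\ell'}\big].\tag{8}$$

Each $\mathbf G_j$ is positive semidefinite, so $\mathbf G_j\preceq\mathbf H$. We fix $j$ and estimate $\mathbf G_j$.

We simulate maps from independent Gaussian *sources*. Noise sources sit at the pixels. Signal sources sit at the $O(L^2)$ nodes of a Gauss–Legendre product rule exact to degree $8L$, with variances equal to the quadrature weights. Convolving them with the kernel of $g^{1/2}$ produces a signal with spectrum $g$, at cost $\tilde O(L^2)$ by (F).

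Simulate $\mathbf x$ with covariance $\mathbf C_j$ and, if $j\ge1$, an independent signal $\mathbf x^+$ with spectrum $d_j$. Put

$$\mathbf u=\mathbf Q_j\mathbf x-\mathbf Q_{j-1}(\mathbf x+\mathbf x^+).$$

Its covariance is $\mathbf Q_j-2\mathbf Q_{j-1}+\mathbf Q_{j-1}=\mathbf Q_j-\mathbf Q_{j-1}$. From fresh sources, form $\mathbf v$ with covariance $\mathbf Q_j+\mathbf Q_{j-1}$, by adding independent maps filtered with $\mathbf Q_j$ and $\mathbf Q_{j-1}$.

Suppose that $\rho_j\le1/800$; the remaining rungs are treated after Lemma 5. Choose $h\in[4\rho_j,8\rho_j]$ with $\pi/h$ an integer. Partition the sphere into $O(h^{-2})$ *patches*, each within $h$ of its center, with $O(1)$ centers in any cap of radius $h$. Let $\alpha^*$ be the cap of radius $2h$ about the center of patch $\alpha$.

Let $\mathbf u_\alpha$ and $\mathbf v_\alpha$ be the parts of $\mathbf u$ and $\mathbf v$ generated by the sources in $\alpha$. All these vectors are independent. Define

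$$\mathbf a_{\alpha\beta}=\big(C'_\ell\,\mathbf u_\alpha^t\mathbf P^\ell\mathbf v_\beta\big)_{\ell\le L},\qquad\mathbf X=\sum_{\alpha,\beta}\mathbf a_{\alpha\beta}\mathbf a_{\alpha\beta}^t.$$

By (8), $\mathbb E\mathbf X=\mathbf G_j$.

To measure the size of these vectors, let $\Pi_\ell$ be the projection onto degree $\ell$ in $L^2(S^2)$, and define

$$T\mathbf w=\sum_\ell s_j(\lambda)^{1/2}\,\Pi_\ell\sum_i\mathbf w_i\delta_{\mathbf r_i},\qquad f_\alpha=T\mathbf u_\alpha,\qquad f'_\beta=T\mathbf v_\beta.$$

Then $T^t\Pi_\ell T=s_j(\lambda)\mathbf P^\ell$, so

$$\mathbf a_{\alpha\beta}(\ell)=\omega_\ell\,\langle\Pi_\ell f_\alpha,f'_\beta\rangle,\qquad0\le\omega_\ell\equiv C'_\ell/s_j(\lambda)\le1.\tag{9}$$

**Lemma 5.**

*(a) $\sum_\alpha\operatorname{Cov}f_\alpha\preceq\mathbf I$ and $\sum_\beta\operatorname{Cov}f'_\beta\preceq2\mathbf I$.*

*(b) The linear maps producing $\mathbf u_\alpha$, $\mathbf v_\alpha$, $f_\alpha$, $f'_\alpha$ from the sources have negligible output outside $\alpha^*$.*

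*(c) W.h.p., $\|f_\alpha\|^2=\tilde O(1)$ for every $\alpha$.*

*(d) All the $\mathbf u_\alpha$ and $\mathbf v_\alpha$ can be computed in $\tilde O(L^2)$ operations in total.*

*Proof.* Since $T^tT\preceq\mathbf C_j$, we have $T\mathbf Q_jT^t\preceq\mathbf I$. Together with $0\preceq\mathbf Q_{j-1}\preceq\mathbf Q_j$, this gives (a). Each map in (b) is built from at most three successive operators of range $\rho_j$, by Lemmas 2 and 3.

For (c), we show that $\mathbf u_\alpha$ lies, up to a negligible error, in a fixed space of dimension $\tilde O(1)$. If $j=0$, the cap $\alpha^*$ contains only $\tilde O(1)$ pixels. If $j\ge1$, write

$$\mathbf u_\alpha=\mathbf Q_{j-1}\big[(\mathbf C_{j-1}-\mathbf C_j)\mathbf Q_j\mathbf x_\alpha-\mathbf x^+_\alpha\big].$$

The bracket consists of the pixel values of a function that has degree at most $4\nu_j$ and vanishes outside $\alpha^*$, both up to negligible errors. It is therefore negligibly far from the span of the $\tilde O(1)$ columns of $\mathbf U_j$ whose nodes lie in $\alpha^*$. Now (a) gives $\mathbb E\|f_\alpha\|^2=\tilde O(1)$, and (M4) gives (c).

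For (d), color the patches with $O(1)$ colors so that centers of equal color are at least $10h$ apart. Run one simulation for the sources of each color, using Lemma 4. By (b), restriction to the caps $\alpha^*$ separates the patches. ∎

If $\rho_j>1/800$, we use the whole sphere as a single patch. Then $\nu_j=\tilde O(1)$, so Lemma 5 still holds. The single vector $\mathbf a$ costs $\tilde O(L^2)$ by (F). By (9) and (M4), $\|\mathbf X\|=|\mathbf a|^2=\tilde O(1)$ w.h.p. For these rungs we simply return $\widehat{\mathbf X}=\mathbf X$.

For the other rungs there are about $h^{-4}$ pairs, and we must sample them.

### C. Following the waves

Place the north pole at the center of $\alpha$, and define

$$I_\alpha(\mathbf r)=\sum_{\ell\le L}|\Pi_\ell f_\alpha(\mathbf r)|^2.$$

This is the time-averaged intensity of the wave $\sum_{\ell\le L}e^{i\ell t}\Pi_\ell f_\alpha$. The wave may be strongly beamed in azimuth, but it spends only a short time at each colatitude.

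**Lemma 6.** *On the event of Lemma 5(c), $\|\Pi_\ell f_\alpha\|^2=\tilde O(h)$ for every $\ell\le L$. Also, $\int_RI_\alpha=\tilde O(h)$ for every colatitude band $R$ of width $O(h)$.*

*Proof.* The Appendix establishes two facts. If $|m|>6\lambda h+b^3$, then $Y_{\ell m}$ is negligible on $\alpha^*$. For all other $m$, the integral of $|Y_{\ell m}|^2$ over a band of width $O(h)$ is $\tilde O(h)$. The cap $\alpha^*$ is such a band.

Let $f^{(m)}$ be the part of $f_\alpha$ proportional to $e^{im\phi}$. It is negligible outside $\alpha^*$. The Cauchy–Schwarz inequality gives $|\langle Y_{\ell m},f_\alpha\rangle|^2\le\tilde O(h)\|f^{(m)}\|^2$, and summing over $m$ proves the first claim. Orthogonality in azimuth gives

$$\int_RI_\alpha=\sum_{\ell\le L}\sum_m|\langle Y_{\ell m},f_\alpha\rangle|^2\int_R|Y_{\ell m}|^2\le\tilde O(h)\|f_\alpha\|^2.\qquad∎$$

Let $\mathbb E_v$ denote the average over the sources of $\mathbf v$, and put $\mathbf G^\alpha=\sum_\beta\mathbb E_v\,\mathbf a_{\alpha\beta}\mathbf a_{\alpha\beta}^t$. Equation (9) and Lemmas 5 and 6 give, for every vector $\mathbf w$,

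$$\mathbf w^t\mathbf G^\alpha\mathbf w\le2\sum_\ell\mathbf w_\ell^2\,\|\Pi_\ell f_\alpha\|^2\le\tilde O(h)|\mathbf w|^2.\tag{10}$$

Since $f'_\beta$ is confined to $\beta^*$, they also give

$$\mathbb E_v|\mathbf a_{\alpha\beta}|^2\le2\int_{\beta^*}I_\alpha=\tilde O(h).\tag{11}$$

Equation (10) will let us keep only a fraction $h$ of the patches $\alpha$. Equation (11) tells us how to choose their partners.

### D. The resulting method...

Around a given $\alpha$, divide the sphere into rings of width $h$. Divide the ring at colatitude $\theta$ into about $1+\sin\theta/h$ equal *tiles*, each of diameter $O(h)$. Write $\beta\in t$ if the center of patch $\beta$ lies in tile $t$. Each tile contains $O(1)$ centers. Let $t^*$ be the set of points within $2h$ of $t$.

One trial has four steps.

1. Generate all the $\mathbf u_\alpha$ and $\mathbf v_\beta$.
2. Keep each patch $\alpha$ independently with probability $h$.
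3. For each kept $\alpha$ and each ring around it, independently draw one tile $t$, with the probabilities $q_t$ defined below.
4. Return
$$\widehat{\mathbf X}=\sum_{\alpha\text{ kept}}\ \sum_{t\text{ drawn}}\frac1{h\,q_t}\sum_{\beta\in t}\mathbf a_{\alpha\beta}\mathbf a_{\alpha\beta}^t.\tag{12}$$

To define $q_t$, let $\tilde I$ be the average of $\lceil b^3\rceil$ independent copies of $|\sum_{\ell\le L}g_\ell\Pi_\ell f_\alpha|^2$, where the $g_\ell$ are fresh standard normal variables. Its mean is $I_\alpha$. Let $R^*$ be the ring widened by $2h$ on both sides.

Draw an azimuth from the density proportional to $\int_{R^*}(1+\tilde I)\sin\theta\,d\theta$, and take the tile at that azimuth. Then shift it cyclically by a uniformly random number of tiles between $-\kappa$ and $\kappa$. Here $\kappa$ is an absolute constant, large enough that the azimuths of $t^*$ are covered by the $2\kappa+1$ tiles centered on $t$.

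By (M4) and Lemma 6, w.h.p. every tile satisfies

$$q_t\ge\frac{\int_{t^*}(1+\tilde I)}{(2\kappa+1)\int_{R^*}(1+\tilde I)}\ge\frac1{\tilde O(h)}\int_{t^*}(1+I_\alpha).\tag{13}$$

The weights in (12) are reciprocal selection probabilities. Hence $\mathbb E\widehat{\mathbf X}=\mathbb E\mathbf X=\mathbf G_j$.

### E. ...is both accurate...

Write $\mathbf Y\lesssim\mathbf Y'$ for $\mathbf Y\preceq\tilde O(1)\mathbf Y'$. We use (M1) in the following form, obtained by truncating the summands and conjugating by $\mathbf Y^{-1/2}$. If independent positive semidefinite matrices are each $\lesssim\mathbf Y$ w.h.p., and the sum of their means is $\lesssim\mathbf Y$, then their sum is $\lesssim\mathbf Y$ w.h.p.

**Lemma 7.** *W.h.p., $\widehat{\mathbf X}\lesssim\mathbf H$.*

*Proof.* We reveal the randomness in stages.

*The sources of $\mathbf u$.* The matrices $\mathbf G^\alpha$ are independent, and their means sum to $\mathbf G_j\preceq\mathbf H$. By (10), each is $\lesssim\mathbf I$ w.h.p. Hence $\sum_\alpha\mathbf G^\alpha\lesssim\mathbf H$ w.h.p. Fix sources for which this bound and Lemma 5(c) hold.

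*The sources of $\mathbf v$.* Let $\mathbf Z$ have one row $\mathbf a_{\alpha\beta}^t\mathbf H^{-1/2}$ for each pair. It is a centered Gaussian matrix, and $\|\mathbb E_v\mathbf Z^t\mathbf Z\|=\tilde O(1)$ by the previous step.

The matrix $\mathbb E_v\mathbf Z\mathbf Z^t$ is block diagonal in $\beta$. Within one block, $\mathbf H\succeq\mathbf I$, equation (9) and Lemma 5 give

$$\mathbb E_v\Big|\mathbf H^{-1/2}\sum_\alpha w_\alpha\mathbf a_{\alpha\beta}\Big|^2\le2\Big\|\sum_\alpha w_\alpha f_\alpha\Big\|^2\le\tilde O(1)\sum_\alpha w_\alpha^2.$$

The last step uses the bounded overlap of the caps $\alpha^*$. By (M2), $\|\mathbf Z\|=\tilde O(1)$ w.h.p., which means $\mathbf X\lesssim\mathbf H$.

By (11) and (M4), w.h.p. all pairs satisfy

$$|\mathbf a_{\alpha\beta}|^2\le\tilde O(1)\int_{\beta^*}(1+I_\alpha)=\tilde O(h).\tag{14}$$

For fixed $\alpha$, the terms of $\mathbf X_\alpha=\sum_\beta\mathbf a_{\alpha\beta}\mathbf a_{\alpha\beta}^t$ are independent. Equations (10) and (14) therefore give $\mathbf X_\alpha\lesssim h\mathbf I$ w.h.p. Fix sources for which all these bounds hold.

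*The kept patches.* Consider $\mathbf X'=h^{-1}\sum_{\alpha\text{ kept}}\mathbf X_\alpha$. Its terms are independent and $\lesssim\mathbf I$, and its mean is $\mathbf X$. Hence $\mathbf X'\lesssim\mathbf H$ w.h.p.

*The drawn tiles.* Fix the kept patches and probabilities obeying (13). The contributions to (12) from different pairs (patch, ring) are independent, and their means sum to $\mathbf X'$. If $\beta\in t$, then $\beta^*\subset t^*$. By (13) and (14), each contribution has norm $\tilde O(1)$. A last application of (M1) completes the proof. ∎

The first inequality in (13) bounds $1/q_t$ by $O(h^{-2})\int(1+\tilde I)$. Thus $\|\widehat{\mathbf X}\|$ is bounded by a polynomial of fixed degree in Gaussian variables, and $\mathbb E\|\widehat{\mathbf X}\|^2\le e^{O(b)}$. Replacing $\widehat{\mathbf X}$ by zero when the bound of Lemma 7 fails therefore changes its mean negligibly. The same holds for the single-patch rungs.

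Apply (M3) to the truncated matrices $\mathbf H^{-1/2}\widehat{\mathbf X}\mathbf H^{-1/2}$, centered at their mean. It shows that the average of $\tilde O(1)$ independent trials is w.h.p. within $\pm\epsilon^3\mathbf H/(j_*+1)$ of $\mathbf G_j$. Summing over $j$ proves (6).

### F. ...and fast

It remains to carry out a trial in $\tilde O(L^2)$ operations. Step 1 is covered by Lemma 5(d). W.h.p. only $\tilde O(1/h)$ patches are kept, so we may spend $\tilde O(L^2h)$ on each of them.

The saving comes from the choice of pole. By the Appendix, the harmonic coefficients of $\mathbf u_\alpha$ with $\ell\le4L$ are negligible unless

$$|m|\le W\equiv O(Lh+b^3)=\tilde O(Lh).$$

By (F), a transform restricted to these orders costs $\tilde O(L^2h)$, provided it involves at most $\tilde O(L^2h)$ points.

*Drawing the tiles.* The vector $\mathbf u_\alpha$ occupies $O(L^2h^2)$ pixels. Restricted transforms and FFTs give $\tilde I$ as a trigonometric polynomial of degrees $2L$ in $\theta$ and $2W$ in $\phi$. Integrating in $\theta$ gives the azimuthal densities of all rings, at total cost $\tilde O(LW)$.

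Each cumulative distribution can then be evaluated in $O(W)$ operations. Drawing a tile by bisection and finding its $q_t$ cost $\tilde O(W)$ per ring. The tiles that are not drawn are never listed.

*Computing the pairs.* We have $O(1/h)$ partners $\beta$, and can afford only $\tilde O(1)$ transforms for all of them. We separate them through their correlation functions (compare [20]).

Let $n_{\alpha\beta}$ be the signed measure on $[0,\pi]$ that puts mass $(\mathbf u_\alpha)_i(\mathbf v_\beta)_k$ at the angle between pixels $i$ and $k$. Then

$$\mathbf a_{\alpha\beta}(\ell)=\frac{\lambda C'_\ell}{2\pi}\int P_\ell(\cos\theta)\,dn_{\alpha\beta}(\theta).$$

The measure is supported within $4h$ of the colatitude $\theta_\beta$ of the center of $\beta$.

Extend it evenly to the circle, multiply its $k$th Fourier coefficient by $\chi_0(k)$, and sample the result at $8L$ equally spaced angles. Call the vector of samples $\boldsymbol\xi_{\alpha\beta}$. Up to negligible errors, $\chi_0(k)$ is 1 for $|k|\le L$ and 0 for $|k|>4L$. The trapezoidal rule therefore gives

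$$\mathbf a_{\alpha\beta}=\mathbf V\boldsymbol\xi_{\alpha\beta},$$

where $\mathbf V$ is a fixed matrix of rescaled Legendre values.

By Poisson summation, as in Lemma 2, the smoothing kernel has range $\rho_0\le h$. So $\boldsymbol\xi_{\alpha\beta}$ is negligible except at the $O(Lh)$ angles within $5h$ of $\pm\theta_\beta$.

Split the partners into $O(1)$ batches, such that the members of a batch lie at least 20 rings apart. A batch occupies $O(1/h)\cdot O(L^2h^2)=O(L^2h)$ pixels. One restricted transform gives

$$\mathbf u_\alpha^t\mathbf P^\ell\sum_{\beta\in\text{batch}}\mathbf v_\beta\qquad(\ell\le4L).$$

Conversion from Legendre to cosine moments and an FFT then give $\sum_\beta\boldsymbol\xi_{\alpha\beta}$. The terms of this sum have disjoint supports, so each can be read off.

*Assembling the matrix.* We accumulate (12) with $\boldsymbol\xi_{\alpha\beta}$ in place of $\mathbf a_{\alpha\beta}$. Each outer product costs $O(L^2h^2)$, which amounts to $O(L^2h)$ per kept patch. At the end we multiply by $\mathbf V$ and $\mathbf V^t$. This takes $O(L)$ Legendre transforms of cost $\tilde O(L)$ each. Adding a negligible multiple of $\mathbf I$ after symmetrizing preserves positivity despite the transform errors.

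A trial thus costs $\tilde O(L^2)$; we abort in the negligible event that too many patches are kept. There are $\tilde O(1)$ trials for each of $O(b)$ rungs, and the total failure probability is negligible. This proves the theorem. ∎

## V. WHAT TO DO WITH $\widehat{\mathbf F}$

The other ingredients of the estimator fit within the same budget. By Lemma 1, the iteration

$$\mathbf z\mapsto\mathbf z+\mathbf Q_{j_*}(\mathbf x-\mathbf C\mathbf z)$$

converges geometrically to $\mathbf C^{-1}\mathbf x$. One further transform gives all the $y_\ell$.

Let $\bar{\mathbf y}$ be the average of $\mathbf y$ over $K=\lceil1/\eta\rceil$ simulated fiducial maps. Subtracting it removes the noise bias. If the true spectrum differs from the fiducial one by a vector $\Delta\mathbf c$, then $\mathbf y-\bar{\mathbf y}$ has mean $\mathbf F\Delta\mathbf c$. At the fiducial model its covariance is $(1+1/K)\mathbf F$.

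Now let $\Delta\mathbf c=\mathbf J\boldsymbol\theta$, where $\boldsymbol\theta$ lists band powers or linearized cosmological parameters. Suppose the map constrains them at least as well as the weak prior does:

$$\mathbf J^t\mathbf F\mathbf J\succeq\mathbf J^t\mathbf F_0\mathbf J\succ0.$$

By (4), $\mathbf J^t\widehat{\mathbf F}\mathbf J$ lies within a factor $1\pm2\eta$ of $\mathbf J^t\mathbf F\mathbf J$. For $\eta\le1/4$, the estimator

$$\hat{\boldsymbol\theta}=(\mathbf J^t\widehat{\mathbf F}\mathbf J)^{-1}\mathbf J^t(\mathbf y-\bar{\mathbf y})$$

therefore has two properties:

- At the fiducial model it is unbiased, and its covariance is within a factor $1\pm O(\eta)$ of the Cramér–Rao matrix $(\mathbf J^t\mathbf F\mathbf J)^{-1}$.
- Elsewhere its bias is at most $O(\eta)$ times the size of $\boldsymbol\theta$, both measured in the Fisher norm.

A single $\widehat{\mathbf F}$ serves all such $\mathbf J$ simultaneously. The binning and the parameters can thus be chosen afterwards, and only linear algebra on matrices of size at most $L+1$ remains.

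## VI. CONCLUSIONS

We have shown that the full Fisher matrix of the optimal quadratic estimator can be computed in nearly linear time for any mask. Three facts make this possible:

- Restoring large scales one band at a time splits the inverse covariance into positive pieces, each with few degrees of freedom per patch.
- The waves emitted by a patch identify its important partners and spread their weight over all separations.
- Partners at different separations can share one harmonic transform, in which only low azimuthal orders appear.

The dependence on $L$ is optimal up to logarithms for any method that writes out $\mathbf F$. The result has the following limits:

- It is randomized and approximate. The cost is polynomial in $1/\eta$, and directions in which $\mathbf F$ is much smaller than $\mathbf F_0$ have only an additive guarantee.
- It covers temperature maps with uncorrelated pixel noise. Correlated noise and polarization remain open.
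- It is a bound on arithmetic operations. The power of $b$ is large, and we have neither optimized it, analyzed rounding errors, nor implemented the method.

## APPENDIX: HARMONICS ON A RING

We prove the two facts used in Lemma 6, for $h\le1/100$. Related bounds for eigenfunctions on small balls appear in [21]. We may take $m\ge0$.

### A. High orders

The $m$th derivative of $P_\ell$ attains its largest modulus on $[-1,1]$ at 1. Evaluating it there gives

$$|Y_{\ell m}|\le\Big(\frac\lambda{2\pi}\Big)^{1/2}\frac{(\lambda\sin\theta/2)^m}{m!}.$$

For $\theta\le2h$ and $m>6\lambda h+b^3$, this is at most $\lambda^{1/2}2^{-m}$, which is negligible.

### B. Low orders

Suppose $m\le6\lambda h+b^3$. The real function $y(\theta)=(2\pi\sin\theta)^{1/2}Y_{\ell m}(\theta,0)$ satisfies $\int_0^\pi y^2=1$, $y^2\le\lambda\sin\theta$, and

$$y''+Vy=0,\qquad V=\lambda^2-\frac{m^2-1/4}{\sin^2\theta}.$$

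We claim that $\int y^2=O(b^3h)$ over any interval of length $h$.

For $m=0$, Bernstein's inequality for Legendre polynomials [19] gives $y^2=O(1)$. For $m>\lambda/4$, we have $\lambda=O(b^3)$, and $y^2\le\lambda$ suffices. So let $1\le m\le\lambda/4$. By symmetry we consider $\theta\le\pi/2$.

Following Sonin's method [19], put $E=y'^2+Vy^2$. Then $E(0+)=0$ and $E'=V'y^2\ge0$. Where $V>0$, we also have $(E/V)'=-V'y'^2/V^2\le0$.

On $[\pi/4,\pi/2]$ we have $\frac78\lambda^2\le V\le\lambda^2$, so $E\ge\frac78E(\pi/2)$ there. Integration by parts gives $\int_0^\pi y'^2=\int_0^\pi Vy^2\le\lambda^2$. Integrating $E\le y'^2+\lambda^2y^2$ over $[\pi/4,\pi/2]$ now shows that

$$E\le E(\pi/2)=O(\lambda^2).$$

Where $\sin\theta\ge2m/\lambda$, we have $V\ge\frac34\lambda^2$, and hence $y^2=O(1)$.

On the remaining polar interval, $V'=\Omega(\lambda^3/m)$. Integrating $E'=V'y^2$ shows that $\int y^2=O(m/\lambda)$ over that whole interval. There we also have $y^2\le2m$. An interval of length $h$ therefore carries mass

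$$O\big(h+\min(m/\lambda,\;mh)\big)=O(b^3h),$$

where we use the first term of the minimum if $\lambda h\ge1$ and the second otherwise. ∎

## REFERENCES

[1] M. Tegmark, *Phys. Rev. D* **55**, 5895 (1997), astro-ph/9611174.

[2] A. J. S. Hamilton, *MNRAS* **289**, 285 (1997); J. R. Bond, A. H. Jaffe and L. Knox, *Phys. Rev. D* **57**, 2117 (1998).

[3] J. Borrill, astro-ph/9712121.

[4] J. D. Bilbao-Ahedo *et al.*, arXiv:2104.08528; Y. Kvasiuk, A. Lai, M. Münchmeyer and K. M. Smith, arXiv:2510.05215.

[5] F. Elsner and B. D. Wandelt, arXiv:1202.4898.

[6] S. P. Oh, D. N. Spergel and G. Hinshaw, *ApJ* **510**, 551 (1999).

[7] U.-L. Pen, *MNRAS* **346**, 619 (2003).

[8] A. Maraio, A. Hall and A. Taylor, arXiv:2207.10412.

[9] E. Hivon *et al.*, *ApJ* **567**, 2 (2002).

[10] F. Schäfer, T. J. Sullivan and H. Owhadi, arXiv:1706.02205; F. Schäfer, M. Katzfuss and H. Owhadi, arXiv:2004.14455.

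[11] J. M. Combes and L. Thomas, *Commun. Math. Phys.* **34**, 251 (1973).

[12] W. Fong and E. Darve, *J. Comput. Phys.* **228**, 8712 (2009); S. Ambikasaran *et al.*, arXiv:1403.6015.

[13] D. A. Spielman and N. Srivastava, *SIAM J. Comput.* **40**, 1913 (2011); A. El Alaoui and M. W. Mahoney, *Adv. Neural Inf. Process. Syst.* **28** (2015).

[14] J. R. Driscoll and D. M. Healy, *Adv. Appl. Math.* **15**, 202 (1994); D. Potts, G. Steidl and M. Tasche, *Linear Algebra Appl.* **275–276**, 433 (1998).

[15] A. Dutt and V. Rokhlin, *SIAM J. Sci. Comput.* **14**, 1368 (1993); S. Kunis and D. Potts, *J. Comput. Appl. Math.* **161**, 75 (2003).

[16] B. K. Alpert and V. Rokhlin, *SIAM J. Sci. Stat. Comput.* **12**, 158 (1991).

[17] J. A. Tropp, *Found. Comput. Math.* **12**, 389 (2012).

[18] B. Laurent and P. Massart, *Ann. Statist.* **28**, 1302 (2000), Lemma 1.

[19] G. Szegő, *Orthogonal Polynomials*, 4th ed. (AMS, Providence, 1975).

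[20] I. Szapudi *et al.*, *ApJ* **548**, L115 (2001).

[21] C. D. Sogge, *Adv. Math.* **289**, 384 (2016).
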